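# Popularity of Planted Clusterings: Sharp Thresholds and a Factor of π/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Hedonic games with friends, enemies, and neutrals let the data points vote on how they should be clustered. A partition is locally popular if no move of a single agent wins such a vote, and popular if no other partition does. We ask when the true clustering of noisy data has these properties, and we determine both thresholds in the standard planted model for signed graphs. If each of the $n$ agents has $n^{\gamma+o(1)}$ friends and enemies in expectation, then popularity needs exactly $\max\{1,\pi\gamma/2\}$ times the signal that local popularity needs. The thresholds thus coincide up to degree $n^{2/\pi}$ and separate beyond it. Between them no popular partition exists at all, and we find the exponent of the smallest possible margin of defeat. Without neutrals, the thresholds for popularity against a fixed number of moves are the partial products of Wallis's formula for $\pi/2$.

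## 1 Introduction

A clustering can be judged by an objective function, or it can be put to a vote. Csáji, Gundert, Rothe, and Schlotter [10] develop the second approach. They treat similar data points as friends and dissimilar ones as enemies, which gives a *friends–enemies–neutrals* (FEN) game. The ideal outcome is a *popular* partition, one that loses no majority vote against another partition. They show that even verifying popularity is coNP-hard, and they introduce *local popularity*, where only partitions reached by moving one agent may stand as challengers. In symmetric games their heuristics find locally popular partitions efficiently, and their experiments compare these partitions with the true labels of the data.

This leaves a basic question about the model: *would the true clustering win the vote?* In particular, if the noise is low enough for the true clustering to be locally popular, is it also popular?

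Experience with community detection suggests that it should be. Mossel, Neeman, and Sly [21] prove that a planted bisection is the minimum bisection with high probability exactly when, with high probability, every vertex has most of its neighbors on its own side. We show that for majority voting the analogous principle holds in sparse games and fails in dense ones. The change occurs at degree $n^{2/\pi}\approx n^{0.637}$.

The reason is that a ballot records only the sign of a voter's gain. If few agents move, a typical voter has at most one friend or enemy among them, and nothing is lost. If many move, each voter reports the sign of a long sum, which retains only a fraction $2/\pi$ of the signal. At degree $n^\gamma$, this loss sets in when about $t=n^{1-\gamma}$ agents move, and there are about $n^{\gamma t}$ ways of choosing them. Comparing the loss with the number of choices gives the factor $\pi\gamma/2$.

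**Related work.** Preferences based on friends and enemies are due to Dimitrov et al. [11], and majority votes on single-agent deviations were studied by Brandt et al. [5]. Popularity goes back to Gärdenfors [13], and the unpopularity margin to McCutchen [20]. For hedonic games, research on popularity has concentrated on worst-case existence and complexity [2, 4, 6, 10, 14].

On the probabilistic side, Mahdian [19] found a threshold for the existence of popular matchings under random preferences. Bullinger and Kraiczy [7] analyze single-agent stability in random hedonic games without planted structure. Felipe et al. [12] test experimentally whether planted partitions are equilibria of a hedonic game. We know of no earlier threshold for popularity in a planted model.

For two communities, our model is the censored block model, whose exact recovery threshold was determined by Abbe et al. [1] and Hajek et al. [15]. Our threshold for *local* popularity follows from a calculation that is standard in that literature. The constant $2/\pi$ is the classical asymptotic efficiency of the sign test [16] and the limiting degree-one Fourier weight of majority [22]. To find winning challengers, we combine Chatterjee's smooth-maximum approach to Gaussian comparison [9] with a replacement argument of the kind used for spin glasses [8].

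**Our contribution.** We measure the signal by a parameter $c$, normalized so that the planted partition $\Pi^\star$ becomes locally popular at $c=1$. Our main result is that it becomes popular at $c=\max\{1,\pi\gamma/2\}$. Above this value, it strictly beats every other partition, with any number of coalitions.

For $c<\pi\gamma/2$ we prove more: *every* partition loses some vote by a margin of at least $n^{1-c/\pi-o(1)}$, and $\Pi^\star$ attains this exponent. For $\gamma\ge2/\pi$, this gives the sharp threshold for the existence of a popular partition. In games without neutrals, the thresholds against $r=1,2,3,\dots$ moves are $1,1,\frac43,\frac43,\frac{64}{45},\frac{64}{45},\dots$, converging to $\pi/2$. Table 1 collects the thresholds.

Table 1: Each property holds with high probability above its threshold and fails with high probability below it. Here $W_h=\prod_{i=1}^h\frac{4i^2}{4i^2-1}$.

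| Property | Games | Threshold for $c$ |
|---|---|---|
| $\Pi^\star$ is locally popular (or locally stable) | all | $1$ (Thm. 5) |
| $\Pi^\star$ is $r$-locally popular | no neutrals | $W_{\lfloor (r-1)/2\rfloor}$ (Thm. 9) |
| $\Pi^\star$ is popular (or strongly popular) | all | $\max\{1,\pi\gamma/2\}$ (Cor. 12) |
| Some partition is popular | $\gamma\ge 2/\pi$ | $\pi\gamma/2$ (Cor. 12) |

Proofs of the statements marked with (⋆) are in Appendix A.

## 2 Preliminaries

We denote partitions by $\Pi$ and reserve $\pi$ for the number. Logarithms are natural, $\operatorname{sgn}0=0$, and "w.h.p." means with probability tending to one.

A *symmetric FEN game with balanced preferences* has a set $N$ of $n$ agents and values $v_i(j)=v_j(i)\in\{1,-1,0\}$, standing for friends, enemies, and neutrals. Let $\Pi(i)$ be the coalition of $i$ in a partition $\Pi$ of $N$. Agent $i$ ranks partitions by the utility $u_i(\Pi)=\sum_{j\in\Pi(i)\setminus\{i\}}v_i(j)$. The net vote for $\Pi'$ against $\Pi$ is
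$$\Lambda(\Pi,\Pi')=\sum_{i\in N}\operatorname{sgn}\bigl(u_i(\Pi')-u_i(\Pi)\bigr).$$
A *switch* moves one agent to another coalition or to a new coalition of its own.

**Definition 1.** The *unpopularity margin* of $\Pi$ is $\operatorname{mar}(\Pi)=\max_{\Pi'}\Lambda(\Pi,\Pi')$. The partition $\Pi$ is

- *popular* if $\operatorname{mar}(\Pi)=0$, and *strongly popular* if $\Lambda(\Pi,\Pi')<0$ for all $\Pi'\ne\Pi$;
- *$r$-locally popular* if $\Lambda(\Pi,\Pi')\le0$ whenever $\Pi'$ arises from $\Pi$ by at most $r$ switches, and *locally popular* if this holds for $r=1$;
- *locally stable* if no switch both has a positive net vote and strictly benefits the agent who moves.

**Planted FEN games.** Fix $k\ge1$. The *planted partition* $\Pi^\star=\{K_1,\dots,K_k\}$ divides $N$ into *communities* of size $m=n/k$.

**Definition 2.** For each unordered pair of agents, independently draw $X_{ij}=X_{ji}$ equal to $1$, $-1$, or $0$ with probabilities $p(1+\varepsilon)/2$, $p(1-\varepsilon)/2$, and $1-p$. In the *planted FEN game*, $v_i(j)=X_{ij}$ if $i$ and $j$ belong to the same community, and $v_i(j)=-X_{ij}$ otherwise.

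Thus a pair is non-neutral with probability $p$, and its relation then agrees with $\Pi^\star$ with probability $(1+\varepsilon)/2$. The parameters $p\in(0,1]$ and $\varepsilon\in(0,1)$ may depend on $n$, with $\varepsilon$ bounded away from $1$. Put $J=1-\sqrt{1-\varepsilon^2}$. Throughout, we assume
$$\frac{mpJ}{\log n}\to c\in(0,\infty)\qquad\text{and}\qquad\frac{\log(np)}{\log n}\to\gamma\in[0,1].$$
Since $\varepsilon^2/2\le J\le\varepsilon^2$, we have $\varepsilon^2p=\Theta(\log n/n)$ and $np=\Omega(\log n)$. Moreover,
$$\text{if }\gamma>0,\text{ then }\varepsilon\to0\text{ and }m\varepsilon^2p=(2c+o(1))\log n.\tag{1}$$

**Remark 1.** The question is degenerate in the other two preference domains of [10]. For $k\ge2$, w.h.p. all but $o(n)$ agents have a friend outside their community and an enemy inside it. Hence $\Pi^\star$ loses to the grand coalition if agents give priority to gaining friends, and to the partition into singletons if they give priority to avoiding enemies.

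**The vote of a community.** Given $\Pi$ and $a\in\{1,\dots,k\}$, choose $C_a\in\Pi$ minimizing $|C_a\triangle K_a|$. Write $T_a=C_a\triangle K_a$ and $t_a=|T_a|$. Let $\Lambda_a(\Pi)$ be the contribution of $K_a$ to $\Lambda(\Pi^\star,\Pi)$. For $T\subseteq N$ and $j\notin T$, define
$$Y_j(T)=\operatorname{sgn}\sum_{i\in T}X_{ij},\qquad V_a(T)=\sum_{j\in K_a\setminus T}Y_j(T).$$
Every $j\in K_a\setminus T_a$ has $u_j(\Pi)-u_j(\Pi^\star)=-\sum_{i\in T_a}X_{ij}$. Consequently,
$$\Lambda_a(\Pi)\le t_a-V_a(T_a),\qquad\text{and }\Lambda_a(\Pi)=0\text{ if }t_a=0.\tag{2}$$
If $\Pi$ arises from $\Pi^\star$ by at most $r<m$ switches, then $t_a\le r$ for every $a$.

For fixed $T$ of size $t$, the variables $Y_j(T)$ are independent and identically distributed. Denote their mean by $\mu_t$ and their second moment by $w_t$.

**The efficiency of a ballot.** Let $Z$ be a sum of $t\ge1$ independent copies of $X_{ij}$. A subscript $0$ indicates that we take $\varepsilon=0$. Define
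$$q_t=\Pr\nolimits_0(Z\ne0),\qquad\eta(t,p)=\frac{(\mathbb E_0|Z|)^2}{pt\,q_t}.$$
The quantity $\eta$ is the fraction of the signal that survives taking a sign. We need a lower bound on it for all $t$ and $p$, in addition to its classical limit.

**Lemma 1** (⋆). *The following hold.*

*(a) $2/\pi\le\eta(t,p)\le1$ for all $t$ and $p$.*

*(b) If $pt\to\infty$, then $q_t\to1$ and $\eta(t,p)\to2/\pi$.*

*(c) $\min_{t\le r}\eta(t,1)=1/W_{\lfloor(r-1)/2\rfloor}$.*

**Lemma 2** (⋆). *Write $x=\varepsilon^2pt$.*

*(a) We have $q_t\ge\frac14\min\{pt,1\}$. If $x\le1$, then, with absolute implied constants,*
$$\mu_t=(1+O(\sqrt x))\sqrt{\eta(t,p)\,x\,q_t},\qquad w_t=(1+O(\sqrt x))\,q_t.$$

*(b) The mean $\mu_t$ is nondecreasing in $t$, and $\mu_t\ge\varepsilon w_t$.*

*(c) For each fixed $\lambda_0>0$, we have $\mu_t=\Omega(\min\{\sqrt{t\log n/n},1\})$ uniformly over $t\ge\lambda_0/p$.*

**Probabilistic tools.** We use the following standard bounds [3]. A function of $M$ independent variables, each of which can change it by at most $d$, deviates from its mean by $y$ in a given direction with probability at most $\exp(-2y^2/(Md^2))$. This is McDiarmid's inequality, or Hoeffding's in the case of a sum. For independent $U_j\in[-3,3]$ with mean $\mu>0$ and second moment at most $w$, Bernstein's inequality gives
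$$\Pr\Bigl(\sum_{j=1}^MU_j\le\delta M\mu\Bigr)\le\exp\Bigl(-\frac{(1-\delta)^2M\mu^2}{2w+4\mu}\Bigr)\qquad(0<\delta<1).\tag{3}$$
Finally, consider a graph with independent edges, each of probability at most $p$, where $np=\Omega(\log n)$. W.h.p. its adjacency matrix differs from its expectation by $O(\sqrt{np})$ in spectral norm [18, Theorem 5.2].

All asymptotic estimates below are uniform over the stated ranges of $t$.

## 3 When the planted partition wins

We show that, given enough signal, each community on its own rejects every partition in which it is not a coalition. The first lemma handles large changes, for which the value of $c$ does not matter.

**Lemma 3.** *Let $\bar t=\bar t(n)$ satisfy $\bar t\ge n^{1-o(1)}$ and $p\bar t=\Omega(1)$. There is a constant $\kappa>0$ such that w.h.p., for all $\Pi$ and $a$,*

*(a) $\Lambda_a(\Pi)\le4\sqrt{nt_a\log n}$;*

*(b) if $t_a\ge\bar t$, then $\Lambda_a(\Pi)\le-\kappa\min\{\sqrt{nt_a\log n},\,n\}$.*

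*Proof.* Let $\ell_t=t\log(en/t)$. There are at most $e^{\ell_t}$ sets $T$ of size $t\ge1$. By Hoeffding's inequality, $V_a(T)$ falls $2\sqrt{n\ell_t}$ below its mean with probability at most $e^{-2\ell_t}$. As $\ell_t\ge\max\{t,\log n\}$, we have $\sum_te^{-\ell_t}=o(1)$. Thus (2) shows that w.h.p., for all $\Pi$ and $a$ with $t=t_a\ge1$,
$$\Lambda_a(\Pi)\le t+2\sqrt{n\ell_t}-|K_a\setminus T_a|\,\mu_t.$$
This gives (a).

For $\bar t\le t\le m/2$, Lemma 2(c) shows that the subtracted term is at least $2\kappa\min\{\sqrt{nt\log n},n\}$ for a constant $0<\kappa\le1/(2k)$. The quantity $t+2\sqrt{n\ell_t}$ is $o(\sqrt{nt\log n})$, because $\log(en/t)=o(\log n)$. It is also at most $\kappa n$ when $t\le\alpha n$, for a sufficiently small constant $0<\alpha\le1/(2k)$. This proves (b) for $t_a\le\alpha n$.

For $t_a>\alpha n$, let $B$ be the matrix $(v_i(j))$ minus its expectation, with zero diagonal. The spectral bound, applied to the friendship graph and the enmity graph, gives $\|B\|^2=O(np)$ w.h.p. Put $\xi_j(\Pi)=\sum_{i\in\Pi(j)}B_{ij}$. Every partition satisfies
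$$\sum_j\xi_j(\Pi)^2\le\sum_{C\in\Pi}\|B\mathbf 1_C\|^2\le n\|B\|^2.$$
For $j\in K_a$ we have
$$u_j(\Pi)-u_j(\Pi^\star)=-\varepsilon p\,|\Pi(j)\triangle K_a|+\xi_j(\Pi)-\xi_j(\Pi^\star),$$
where $|\Pi(j)\triangle K_a|\ge t_a>\alpha n$. So this difference is nonnegative for at most $4n\|B\|^2/(\alpha\varepsilon pn)^2=O(n/\log n)$ members of $K_a$. Hence $\Lambda_a(\Pi)\le-m/2\le-\kappa n$. □

The smaller changes determine the thresholds.

**Lemma 4.** *In each of the following cases, w.h.p. $V_a(T)>|T|$ for all $a$ and all sets $T$ whose size $t$ is as specified.*

*(a) We have $1\le t\le1+\lambda_0/p$, where $\lambda_0>0$ is a constant with $(1-\lambda_0)c>1$.*

*(b) We have $\gamma>0$, $n^{1-b}\le t\le n/\log^2n$, and $\eta(t,p)\ge\bar\eta$, where $b\in(0,1]$ and $\bar\eta$ are constants with $c\bar\eta>b$.*

*Proof.* In both cases $t=o(n)$, so $V_a(T)$ has $M=(1-o(1))m$ terms.

(a) Let $\theta=\frac12\log\frac{1+\varepsilon}{1-\varepsilon}=O(1)$. Then $\cosh\theta-\varepsilon\sinh\theta=1-J$, so Lemma 2(b) gives
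$$\mathbb E e^{-\theta Y_j(T)}=1+(\cosh\theta-1)w_t-\mu_t\sinh\theta\le1-Jw_t.$$
Considering the event that exactly one summand in $Y_j(T)$ is nonzero, we get $w_t\ge pt(1-p)^{t-1}\ge(1-\lambda_0)pt$. Markov's inequality yields
$$\Pr(V_a(T)\le t)\le e^{\theta t-MJw_t}\le n^{-((1-\lambda_0)c-o(1))t}.$$
A union bound over $a$, $t$, and the at most $n^t$ sets of size $t$ finishes this case.

(b) Here $x=\varepsilon^2pt=O(1/\log n)$ and $\varepsilon\to0$. Lemma 2(a) gives
$$\frac{\mu_t}{w_t}=O\bigl(\sqrt{\max\{\varepsilon^2,x\}}\bigr)=o(1),\qquad\frac{M\mu_t}{t}=\Omega\bigl(\min\{n\varepsilon p,\sqrt{n\log n/t}\}\bigr)\to\infty.$$
Apply (3) with $\delta=t/(M\mu_t)=o(1)$. By Lemma 2(a) and (1),
$$\Pr(V_a(T)\le t)\le\exp\bigl(-(1-o(1))\,m\,\eta(t,p)\,x/2\bigr)\le n^{-(c\bar\eta-o(1))t}.$$
There are at most $(en/t)^t\le(en^b)^t$ sets of size $t$, so a union bound applies again. □

### 3.1 Local popularity

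**Theorem 5.** *If $c>1$, then for some constant $\lambda_0>0$, w.h.p. $\Pi^\star$ is $(1+\lfloor\lambda_0/p\rfloor)$-locally popular, and in particular locally popular. If $c<1$, then w.h.p. $\Pi^\star$ is not locally stable.*

*Proof.* The first statement follows from (2) and Lemma 4(a).

Let $c<1$. Fix $P\subseteq K_1$ of size $\lfloor m/\log n\rfloor$ and put $M=m-|P|$. The sums $Z_i=\sum_{j\in K_1\setminus P}X_{ij}$, for $i\in P$, are independent. Reweight the law of each summand by $e^{-\theta X_{ij}}$, with $\theta$ as in the proof of Lemma 4. Under the resulting law $\widetilde{\Pr}$, the summands are symmetric, $Z_i$ has variance $\Theta(np)$, and
$$\Pr(Z_i=z)=(1-pJ)^Me^{\theta z}\,\widetilde{\Pr}(Z_i=z).$$
The central limit theorem gives $\widetilde{\Pr}(-2\sqrt{np}\le Z_i\le-\sqrt{np})=\Omega(1)$. Since $\theta\sqrt{np}=O(\varepsilon\sqrt{np})=O(\sqrt{\log n})$, we obtain $\Pr(Z_i\le-\sqrt{np})\ge n^{-c-o(1)}$.

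W.h.p. some $i\in P$ therefore has $Z_i\le-\sqrt{np}$. Take the first such $i$. This choice is independent of the pairs inside $P$, whose contribution to $u_i(\Pi^\star)$ has mean and standard deviation $O(\sqrt{np/\log n})$. Hence $u_i(\Pi^\star)<0$ w.h.p. Agent $i$ then gains by forming a singleton, and the net vote of the other agents for this switch is $-u_i(\Pi^\star)>0$. □

### 3.2 Popularity

**Theorem 6.** *If $c>\max\{1,\pi\gamma/2\}$, then w.h.p. $\Pi^\star$ is strongly popular.*

*Proof.* It suffices to show that $\Lambda_a(\Pi)<0$ whenever $t_a\ge1$. By (2) and Lemma 4(a), this holds for $t_a\le1+\lambda_0/p$, with a suitable constant $\lambda_0>0$. Note that $\lambda_0/p=n^{1-\gamma+o(1)}$.

If $\gamma=0$, then Lemma 3(b) with $\bar t=\lambda_0/p$ covers all larger values.

If $\gamma>0$, choose $b'\in(\gamma,2c/\pi)$ and let $b=\min\{b',1\}$. For large $n$ we have $n^{1-b}\le1+\lambda_0/p$. By Lemma 1(a), we may apply Lemma 4(b) with $\bar\eta=2/\pi$, which covers $n^{1-b}\le t_a\le n/\log^2n$. Lemma 3(b) with $\bar t=n/\log^2n$ covers the rest. □

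## 4 Unpopularity results

**Expelling a group.** Our challengers split a group $S$ off a community. For $c>1$, a majority would oppose the expulsion of any single agent. Nevertheless, a carefully chosen group can have slightly negative value to a majority, its positive total value being concentrated on the minority. The next lemma finds such groups. Its proof uses that the ballots on two overlapping groups are no more correlated than the underlying sums.

**Lemma 7** (⋆). *Let $P,Q\subseteq N$ be disjoint, where $|Q|=M$ and $P$ is divided into $s$ blocks of size $L$. Let $\mathcal S$ consist of the subsets of $P$ with exactly one agent from each block, and let $\sigma^2=w_s-\mu_s^2$. If $L\to\infty$ and $s\log L=o(M)$, then*
$$\mathbb E\min_{S\in\mathcal S}\sum_{j\in Q}Y_j(S)\le M\mu_s-(\sigma-o(1))\sqrt{2Ms\log L}.$$

**Lemma 8.** *Let $\gamma>0$ and fix $b\in(0,1]$. Let $s=n^{1-b+o(1)}$ be an integer with $ps\ge1$ and $\limsup c\,\eta(s,p)<b$. W.h.p., every partition $\Pi$ with $t_1\le s/\log n$ loses by at least $\sqrt{ns}$ votes to a partition in which $s$ members of $C_1$ leave to form a new coalition.*

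*Proof.* Fix $T\subseteq N$ with $|T|\le s/\log n$. Let $L=\lfloor m/(s\log n)\rfloor=n^{b+o(1)}$. Choose $P\subseteq K_1\setminus T$ of size $sL$, divide it into $s$ equal blocks, and set $Q=K_1\setminus P$. Then $M=|Q|=(1-o(1))m$.

Put $H=\sqrt{2q_s\,ms\log n}$. Lemma 2(a) and (1) give
$$q_s\ge\tfrac14,\qquad m\mu_s=\bigl(\sqrt{c\,\eta(s,p)}+o(1)\bigr)H,\qquad\sigma^2=(1+o(1))q_s.$$
The expected minimum in Lemma 7 is therefore at most $(\sqrt{c\,\eta(s,p)}-\sqrt b+o(1))H\le-3\delta H$ for a constant $\delta>0$. The relations of one agent of $Q$ to $P$ can change the minimum by at most $2$. By McDiarmid's inequality, the minimum is at most $-2\delta H$, except with probability $e^{-\Omega(s\log n)}$.

Choose a minimizer $S$ using only the pairs between $P$ and $Q$. Given $S$, the variables $Y_j(S)$ with $j\in P\setminus S$ are independent, and their total mean is at most $|P|\mu_s=o(H)$. By Hoeffding's inequality, their sum is at most $\delta H$, except with probability $e^{-\Omega(s\log n)}$. Outside these two exceptional events, $V_1(S)\le-\delta H$.

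There are at most $(n+1)^{s/\log n}\le e^{2s}$ choices of $T$, so w.h.p. such a set $S\subseteq K_1\setminus T$ exists for all of them. Given $\Pi$, use $T=T_1$, so that $S\subseteq K_1\cap C_1$. When $S$ leaves $C_1$, each $j\in(K_1\cap C_1)\setminus S$ casts the vote $-Y_j(S)$, and agents outside $C_1$ are indifferent. The net vote is thus at least $-V_1(S)-t_1-s\ge\delta H-2s\ge\sqrt{ns}$. □

**Theorem 9.** *Let $p=1$, fix $r\ge1$, and put $W=W_{\lfloor(r-1)/2\rfloor}$. W.h.p., $\Pi^\star$ is $r$-locally popular if $c>W$, and is not if $c<W$.*

*Proof.* For $c>W$, apply (2) and Lemma 4(b) with $b=1$ and $\bar\eta=1/W$. By Lemma 1(c), this covers all $1\le t_a\le r$. For $c<W$, choose $s\le r$ with $\eta(s,1)=1/W$ and apply Lemma 8 with $b=1$ to $\Pi^\star$. The winning challenger is reached by $s$ switches. □

**Excluding all other partitions.** Lemma 8 defeats the partitions very close to $\Pi^\star$, while $\Pi^\star$ defeats those far from it. These two arguments leave a gap at distance $n^{1-2c/\pi+o(1)}$, where a partition may have already expelled the relevant groups. We close it by considering three challengers at once. They return one half, the other half, or all of the misplaced agents to their communities. The sum of the three ballots retains strictly more signal than a single ballot.

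**Lemma 10.** *Fix $0<b<\min\{\gamma,\,2.2c/\pi\}$ and let $s=\lceil n^{1-b}\rceil$. W.h.p., every partition $\Pi$ with $s/\log n<\max_at_a\le n/\log^2n$ has $\operatorname{mar}(\Pi)=\Omega(\sqrt{ns})$.*

*Proof.* For disjoint sets $T',T''$ with union $T$ of size $t$, put
$$U_j=Y_j(T')+Y_j(T'')+Y_j(T),\qquad V_a(T',T'')=\sum_{j\in K_a\setminus T}U_j.$$
The $U_j$ are independent, lie in $[-3,3]$, and have nonnegative mean. There are $2^t\binom nt\le(2n)^t$ such pairs of sets. Hoeffding's inequality, with failure probability $n^{-2t}$ per pair, shows that w.h.p. all pairs satisfy
$$V_a(T',T'')\ge-6\sqrt{nt\log n}.\tag{4}$$

Call a pair *regular* if $|T'|$ and $|T''|$ differ by at most $2^k$ and $s/\log^2n\le t\le n/\log^2n$. For regular pairs, $x=\varepsilon^2pt\to0$, and $pt\to\infty$ because $b<\gamma$. Lemmas 1(b) and 2(a) give
$$\mathbb EU_j=(1+\sqrt2+o(1))\sqrt{2x/\pi}.$$
The variables $Y_j(T')$ and $Y_j(T'')$ are independent, and each takes either value $\pm1$ with probability $\frac12+o(1)$. When their signs are opposite, $|U_j|\le1$. Hence $\mathbb EU_j^2\le5+o(1)$.

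Apply (3) with $\delta=0.01$. By (1), the failure probability is at most
$$\exp\Bigl(-\bigl(0.99^2-o(1)\bigr)\,\frac{(1+\sqrt2)^2}{5}\cdot\frac{2c}{\pi}\,t\log n\Bigr)\le n^{-2.2ct/\pi}.$$
There are at most $(2en/t)^t\le n^{(b+o(1))t}$ regular pairs of total size $t$. Thus w.h.p. all regular pairs satisfy
$$V_a(T',T'')=\Omega(\sqrt{nt\log n}).\tag{5}$$

Now let $\Pi$ be as in the statement and put $\tau=\max_at_a$. Since $\tau=o(n)$, the coalitions $C_a$ are distinct. The set of misplaced agents is $D=\bigcup_a(K_a\setminus C_a)=\bigcup_aT_a$. Group its members by their pattern of membership in $T_1,\dots,T_k$, and halve each group as evenly as possible. This divides $D$ into $D'$ and $D''$ so that $|T_a\cap D'|$ and $|T_a\cap D''|$ differ by at most $2^k$ for every $a$.

For $A\subseteq D$, obtain $\Pi^A$ from $\Pi$ by moving the agents of $A\cap K_a$ into $C_a$, for all $a$. This changes the utility of $j\in K_a\setminus T_a$ by $\sum_{i\in A\cap T_a}X_{ij}$. Therefore
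$$\sum_{A\in\{D',D'',D\}}\Lambda(\Pi,\Pi^A)\ge\sum_aV_a(T_a\cap D',T_a\cap D'')-3k\tau.$$
By (4), a community with $t_a<s/\log^2n$ contributes at least $-6\sqrt{ns/\log n}$. By (5), every other community contributes a positive amount, and one with $t_a=\tau$ contributes $\Omega(\sqrt{n\tau\log n})$. Since $\sqrt{n\tau\log n}>\sqrt{ns}$, this dominates all negative terms. One of the three challengers thus wins by $\Omega(\sqrt{ns})$ votes. □

**Theorem 11.** *Let $c<\pi\gamma/2$. For every fixed $\delta>0$, w.h.p.*
$$n^{1-c/\pi-\delta}\le\min_\Pi\operatorname{mar}(\Pi)\le\operatorname{mar}(\Pi^\star)\le n^{1-c/\pi+\delta}.$$
*In particular, w.h.p. no partition is popular.*

*Proof.* For the lower bound, choose $b$ with
$$2c/\pi<b<\min\{\gamma,\ 2.2c/\pi,\ 2c/\pi+\delta\},$$
and let $s=\lceil n^{1-b}\rceil$. It suffices to show that every $\Pi$ has margin $\Omega(\sqrt{ns})$. We distinguish three cases according to $\tau=\max_at_a$.

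**Case 1: $\tau\le s/\log n$.** We have $ps\to\infty$, so $c\,\eta(s,p)\to2c/\pi<b$. Lemma 8 applies.

**Case 2: $s/\log n<\tau\le n/\log^2n$.** Lemma 10 applies.

**Case 3: $\tau>n/\log^2n$.** Use Lemma 3 with $\bar t=n/\log^4n$. A community with $t_a=\tau$ has $\Lambda_a(\Pi)\le-\kappa n/\sqrt{\log n}$. Every other community has $\Lambda_a(\Pi)\le4n/\log^{3/2}n$, by part (a) if $t_a<\bar t$ and by part (b) otherwise. So $\Pi^\star$ beats $\Pi$ by $\Omega(n/\sqrt{\log n})$ votes, which exceeds $\sqrt{ns}$.

For the upper bound, choose $b>0$ with $2c/\pi-\delta<b<2c/\pi$. Apply Lemma 4(b) with $\bar\eta=2/\pi$ and Lemma 3 with $\bar t=n/\log^2n$. Together with (2), they give $\Lambda_a(\Pi)<0$ whenever $t_a\ge n^{1-b}$. For smaller $t_a$, Lemma 3(a) gives $\Lambda_a(\Pi)\le4n^{1-b/2}\sqrt{\log n}$. Summing over the $k$ communities proves the bound. □

Theorems 5, 6, and 11 together yield our main result.

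**Corollary 12.** *If $c>\max\{1,\pi\gamma/2\}$, then w.h.p. $\Pi^\star$ is strongly popular. If $c<\max\{1,\pi\gamma/2\}$, then w.h.p. it is not popular. For $\gamma\ge2/\pi$, a popular partition exists w.h.p. if $c>\pi\gamma/2$, and w.h.p. none exists if $c<\pi\gamma/2$.*

**Elections between bipartitions.** The gap persists when challengers may not create additional coalitions.

**Corollary 13.** *Let $k=2$, and admit only partitions with at most two coalitions. Then the thresholds for local popularity and popularity of $\Pi^\star$ are $c=\frac12$ and $c=\frac12\max\{1,\pi\gamma/2\}$, respectively.*

*Proof.* Encode an admissible partition by $y\in\{\pm1\}^N$, and $\Pi^\star$ by $\chi$. Up to a term independent of $y$, the utility of $i$ is $\frac12\sum_{j\ne i}X_{ij}(\chi_iy_i)(\chi_jy_j)$. Hence the map $y\mapsto(\chi_iy_i)_{i\in N}$ identifies our game with the one-community game on the same variables $X_{ij}$, again restricted to at most two coalitions. It preserves votes and switches, and sends $\Pi^\star$ to $\{N\}$.

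The one-community game has signal parameter $2c$. Its positive results remain valid with fewer challengers. Its negative results for $\{N\}$ remain valid because the challengers in Theorem 5 and Lemma 8 have two coalitions. □

For fixed $\varepsilon$ and $p$ proportional to $\log n/n$, the value $c=\frac12$ is the information-theoretic threshold for exact recovery [15]. In that regime, apart from the critical value itself, the true bipartition wins every such election exactly when it can be recovered from the data at all.

## 5 Conclusion

We have determined when a planted clustering survives a majority vote. Up to degree $n^{2/\pi}$, the tractable notion of local popularity has the same threshold as popularity. This gives a further reason, besides the running times established in [10], to work with sparse friendship and enmity graphs. At higher degrees, there is a range of noise in which the true clustering withstands every single-agent move although no partition is popular.

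Two questions remain open. Our results do not describe the behavior exactly at the thresholds. Also, for $\gamma<2/\pi$ and $\pi\gamma/2<c<1$, the planted partition is not popular, but we do not know whether a small modification of it is.

# Appendix A Omitted proofs

## A.1 Proof of Lemma 1

Throughout this proof $\varepsilon=0$. Write $\lambda=pt=\mathbb EZ^2$ and $q=q_t$. The bound $\eta\le1$ is the Cauchy–Schwarz inequality. If $\lambda\to\infty$, then $Z/\sqrt\lambda$ converges in distribution to a standard normal variable. Its second moment is $1$, so its absolute mean converges to $\sqrt{2/\pi}$. This proves (b).

For a sum of $r$ independent uniform signs, let $d_r$ be its absolute mean and $z_r$ its probability of being zero. We have $d_0=0$, $z_0=1$, and $z_r=0$ for odd $r$. For $h\ge1$, the standard identities are
$$d_{2h-1}=d_{2h}=2h\,z_{2h}=2h\binom{2h}h4^{-h},\qquad\frac{d_{2h+2}}{d_{2h}}=\frac{2h+1}{2h}.$$
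They give $\eta(1,1)=1$ and
$$\frac{\eta(2h+1,1)}{\eta(2h-1,1)}=\frac{4h^2-1}{4h^2},\qquad\eta(2h,1)=\frac{d_{2h}^2}{2h-d_{2h}}\ge\eta(2h-1,1),$$
where the inequality uses $d_{2h}\ge1$. This proves (c). It remains to show $\eta\ge2/\pi$.

**Case 1: $\lambda\le8/3$.** Every positive integer $z$ satisfies
$$z^4-25z^2+60z-36=(z-1)(z-2)(z-3)(z+6)\ge0.$$
Apply this to $|Z|$ on the event $Z\ne0$. Since $\mathbb EZ^4\le\lambda+3\lambda^2$, we get
$$60\,\mathbb E|Z|\ge36q+\lambda(24-3\lambda)\ge36q+16\lambda\ge48\sqrt{q\lambda}.$$
Thus $\eta\ge16/25>2/\pi$.

**Case 2: $\lambda>8/3$.** The sequence $d_{2h}^2/(2h-\frac12)$ decreases, since the ratio of consecutive terms is
$$\frac{(2h+1)^2(2h-\frac12)}{(2h)^2(2h+\frac32)}=\frac{8h^3+6h^2-\frac12}{8h^3+6h^2}.$$
Its limit is $2/\pi$. Hence $\frac\pi2d_r^2$ is at least $r+\frac12$ for odd $r$, and at least $r-\frac12$ for even $r$. We claim that
$$\sqrt{\pi/2}\;d_r+\tfrac12\sqrt\lambda\,z_r\ge g(r):=\sqrt{r+\tfrac12}\qquad\text{for all }r\ge0.\tag{6}$$
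This is immediate for odd $r$ and for $r=0$. For even $r\ge2$, use $z_r=d_r/r$ and $\sqrt{\lambda/(2\pi)}>0.6$. The square of the left side is then at least
$$(r-0.5)(1+0.6/r)^2=r+0.7-0.24/r-0.18/r^2>r+0.5.$$

Let $R\sim\operatorname{Bin}(t,p)$ count the nonzero summands of $Z$, and let $R'\sim\operatorname{Bin}(t-1,p)$. The Efron–Stein inequality [3] bounds a variance by the sum of the expected variances in the individual coordinates. Here it gives
$$\operatorname{Var}g(R)\le tp(1-p)\,\mathbb E\bigl(g(R'+1)-g(R')\bigr)^2\le\lambda\,\mathbb E\frac1{2(R'+1)}=\frac{1-(1-p)^t}2\le\frac12.$$
As $\mathbb Eg(R)^2=\lambda+\frac12$, we obtain $\mathbb Eg(R)\ge\sqrt\lambda$. Average (6) over $R$, using $\mathbb Ed_R=\mathbb E|Z|$ and $\mathbb Ez_R=1-q$. This yields
$$\sqrt{\pi/2}\;\mathbb E|Z|\ge\sqrt\lambda\,\frac{1+q}2\ge\sqrt{\lambda q},$$
as required. □

## A.2 Proof of Lemma 2

(a) A nonempty sum of uniform signs is nonzero with probability at least $\frac12$. Hence $q_t\ge\frac12(1-e^{-pt})\ge\frac14\min\{pt,1\}$.

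The likelihood ratio of the summands $X_1,\dots,X_t$ of $Z$, relative to the law with $\varepsilon=0$, is $\prod_i(1+\varepsilon X_i)$. Write it as $1+\varepsilon Z+\rho$. The monomials in its expansion are orthogonal under $\mathbb E_0$, so for $x\le1$,
$$\mathbb E_0\rho^2=(1+\varepsilon^2p)^t-1-x\le e^x-1-x\le x^2.$$
By symmetry,
$$\mu_t=\varepsilon\,\mathbb E_0|Z|+\mathbb E_0[\rho\operatorname{sgn}Z],\qquad w_t=q_t+\mathbb E_0[\rho\,\mathbf 1_{Z\ne0}].$$
By Cauchy–Schwarz, both error terms have absolute value at most $x\sqrt{q_t}$. The first main term equals $\sqrt{\eta(t,p)xq_t}$, so its relative error is $O(\sqrt x)$ by Lemma 1(a). The second relative error is at most $x/\sqrt{q_t}\le2\sqrt x$, since $x\le\min\{pt,1\}\le4q_t$.

(b) The likelihood ratio of $(X_1,\dots,X_t)$ under the biases $\varepsilon$ and $-\varepsilon$ is $(\frac{1+\varepsilon}{1-\varepsilon})^Z$. Hence $\mu_t$ is the total variation distance between these two laws, which cannot decrease when a coordinate is added. The same ratio gives $\Pr(Z>0)\ge\frac{1+\varepsilon}{1-\varepsilon}\Pr(Z<0)$, which rearranges to $\mu_t\ge\varepsilon w_t$.

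(c) By (a) and Lemma 1(a), there is an absolute constant $x_0\in(0,1]$ such that $\mu_t\ge\frac12\sqrt{xq_t}$ whenever $x\le x_0$. Since $q_t\ge\frac14\min\{\lambda_0,1\}$ and $x=\Theta(t\log n/n)$, this settles the case $x\le x_0$. Otherwise, as $\varepsilon^2p\to0$, there is $t'\le t$ with $\varepsilon^2pt'\in[x_0/2,x_0]$. Then $q_{t'}\ge x_0/8$, and (b) gives $\mu_t\ge\mu_{t'}\ge x_0/8$. □

## A.3 Proof of Lemma 7

For $j\in Q$ and $S\in\mathcal S$, define
$$U_j(S)=\mu_s-Y_j(S),\qquad G_j(S)=\frac\sigma{\sqrt s}\sum_{i\in S}g_{ij},$$
where the $g_{ij}$ are independent standard normal variables, independent of the game. Both processes are centered and have variance $\sigma^2\le1$ at every $S$. We must bound $\mathbb E\max_S\sum_jU_j(S)$ from below. For the Gaussian process, the maximum can be taken in each block separately. The maximum of $L$ independent standard normal variables has mean $(1-o(1))\sqrt{2\log L}$, so
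$$\mathbb E\max_S\sum_jG_j(S)=(1-o(1))\,\sigma\sqrt{2Ms\log L}.\tag{7}$$

**Covariances.** The variable $U_j(S)$ is the same symmetric function of $s$ independent, identically distributed inputs for every $S$. Its Hoeffding decomposition [17] has the form $\sum_{\emptyset\ne I\subseteq S}f_{|I|}((X_{ij})_{i\in I})$, where terms with different index sets $I$ are orthogonal. Let $\zeta_\ell=\mathbb Ef_\ell^2$ and $r=|S\cap S'|$. Since $\binom r\ell\le\frac rs\binom s\ell$ for $\ell\ge1$,
$$\mathbb E[U_j(S)U_j(S')]=\sum_{\ell\ge1}\binom r\ell\zeta_\ell\le\frac rs\sigma^2=\mathbb E[G_j(S)G_j(S')].\tag{8}$$

**Replacing one voter.** Let $\langle\cdot\rangle$ denote averaging over $S$ with respect to any fixed probability distribution on $\mathcal S$. For $U\in\{U_j,G_j\}$, set $h(\beta)=\log\langle e^{\beta U}\rangle$. Its third derivative is the third central moment of $U$ under the distribution reweighted by $e^{\beta U}$. For $0\le\beta\le1$, Jensen's inequality therefore gives
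$$|h'''(\beta)|\le8\,\frac{\langle|U|^3e^{\beta U}\rangle}{\langle e^{\beta U}\rangle}\le8\,\langle|U|^3e^{|U|}\rangle\langle e^{|U|}\rangle.$$
Each $U(S)$ is either bounded by $2$ or centered normal with variance at most $1$. By Cauchy–Schwarz, the expectation of the right side is bounded by an absolute constant. Taylor's theorem yields
$$\mathbb Eh(\beta)=\frac{\beta^2}2\bigl(\sigma^2-\mathbb E[\langle U\rangle^2]\bigr)+O(\beta^3).$$
By (8), $\mathbb E[\langle U_j\rangle^2]\le\mathbb E[\langle G_j\rangle^2]$. Hence, uniformly over the distribution on $\mathcal S$,
$$\mathbb E\log\langle e^{\beta U_j}\rangle\ge\mathbb E\log\langle e^{\beta G_j}\rangle-O(\beta^3).\tag{9}$$

**Replacing all voters.** For $F\colon\mathcal S\to\mathbb R$, let $\Phi(F)=\log\sum_Se^{\beta F(S)}$. Then $\Phi(F+U)-\Phi(F)=\log\langle e^{\beta U}\rangle$, where the average has weights proportional to $e^{\beta F(S)}$. Replace the $G_j$ by the $U_j$ one at a time, each time applying (9) conditionally on the processes of all other voters. This gives
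$$\mathbb E\,\Phi\Bigl(\sum_jU_j\Bigr)\ge\mathbb E\,\Phi\Bigl(\sum_jG_j\Bigr)-O(M\beta^3).$$
Since $\beta\max F\le\Phi(F)\le\beta\max F+s\log L$, we conclude that
$$\mathbb E\max_S\sum_jU_j(S)\ge\mathbb E\max_S\sum_jG_j(S)-\frac{s\log L}\beta-O(M\beta^2).$$
Take $\beta=(s\log L/M)^{1/3}=o(1)$. Both error terms are then $O(\sqrt\beta\,\sqrt{Ms\log L})$, and (7) completes the proof. □
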